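\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\t{\mathsf{T}}
\def\eps{\epsilon}

\title{A short proof of the exit estimate for the Poincar\'e map\\ of a randomly perturbed limit cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a linearly stable limit cycle forced by white noise of intensity $\sigma$, Hitczenko and Medvedev represented the Poincar\'e map by a nonlinear difference equation with Gaussian coefficients. Their main theorem concerns the trajectory started at the fixed point: given that it has stayed in a ball of radius $h$ for $n$ steps, it leaves at the next step with probability at most $C(\sigma h^2)^{2/3}$. We give a short elementary proof, valid for all $n\ge1$, all $h>0$ and $\sigma\le\min(1,h^2)$, and show that some restriction of $\sigma$ in terms of $h$ is necessary. For fixed $h$ and small $\sigma$, the proof gives a bound that is exponentially small in $\sigma^{-2}$. For sufficiently small $h$, we also prove the same estimates for the exact return map of the diffusion.
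\end{abstract}

\section{Introduction}
A stable oscillator subject to weak noise performs many nearly periodic revolutions before a large fluctuation carries it away. The number of these revolutions is often what one observes: in neuronal models it is the number of spikes in a burst \cite{HM09}, or the number of small oscillations between two spikes \cite{BL}. In continuous time, the exit from a neighborhood of an attractor is described by the theory of Freidlin and Wentzell \cite{FW}. To count revolutions, it is more natural to record the returns of the trajectory to a transversal section.

Hitczenko and Medvedev \cite{HM} constructed this random Poincar\'e map (PM) and studied the first time $\tau_h$ at which its trajectory leaves a ball of radius $h$ about the fixed point. Their main result, Theorem~2.7 of \cite{HM}, states that for fixed $h>0$ and small noise intensity $\sigma$,
\begin{equation}\label{HMbound}
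\P(\tau_h=n+1\mid\tau_h>n)\le C(\sigma h^2)^{2/3},\qquad n\ge1,
\end{equation}
with $C$ independent of $\sigma$ and $h$. They first treat the linearized map, using Kesten's theorem on random matrix recursions and Gaussian concentration. They then compare the nonlinear trajectory with the linear one through the variance of a series of random products.

Related work approaches exit times through the principal eigenvalue of a killed Markov chain. Berglund and Landon \cite[proof of Theorem~4.2]{BL} and Faure and Schreiber \cite[Lemma~3.9]{FS} estimate this eigenvalue by finding a set that the chain is unlikely to leave in one step. Baudel and Berglund \cite{BB} develop a spectral theory of random PMs with several stable cycles. The principal eigenvalue governs the limit of the left-hand side of \eqref{HMbound} as $n\to\infty$, whereas \eqref{HMbound} is a statement about every $n$.

The purpose of this note is to prove \eqref{HMbound} directly, with no linearized process, stationary law or spectral theory. There are two steps. A small ball is mapped strictly inside itself by the unperturbed map, so leaving it takes one large value of the noise. This settles small $h$ in a few lines. A large ball need not be invariant, and may contain other attractors. For such a ball we observe that any exit can be postponed by first lingering near the fixed point. There are exponentially many possible delays, so the exit at time $n+1$ is an exponentially small part of all exits after time $n$.

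The first step is standard. It is the one-step estimate of \cite{BL,FS}, and for the linear map it is the upper bound in \cite[Lemma~4.4]{HM}. The second step combines two known devices. Norris, Peres and Zhai \cite[Lemma~2.1]{NPZ} bound the point probabilities of a hitting time by summing over time shifts, and Harnack-type comparisons of starting points are common in the theory of quasi-stationary distributions (see, e.g., \cite{CV}). No result of these papers is used in the proofs.

Section~\ref{results} gives the assumptions and the theorems. Sections~\ref{onestep} and~\ref{delay} contain the entire proof of the main theorem. Section~\ref{exact}, which is independent of them, treats the exact return map of the diffusion for small $h$. Section~\ref{discuss} explains how $\sigma$ must be related to $h$.

\section{Assumptions and results}\label{results}
\subsection{The model}
As in \cite{HM}, we start from the It\^o equation
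\begin{equation}\label{sde}
dX_t=f(X_t)\,dt+\sigma P(X_t)\,dW_t
\end{equation}
in $\R^{d+1}$. Here $f\in C^2$ and $P\in C^1$ have bounded derivatives, and the matrix $P$ is everywhere invertible. For $\sigma=0$ there is a nonconstant solution $u$ of least period $1$. In a tubular neighborhood $\mathcal N$ of its orbit we use the $C^1$ coordinates $(\theta,y)\in(\R/\mathbb Z)\times\R^d$ given by $u(\theta)+Z(\theta)y$, where the columns of $Z$ form an orthonormal frame normal to the orbit \cite[Theorem~VI.1.1]{Hale}.

Let $\Pi$ be the PM of the unperturbed flow on the section $\theta=0$, so that $\Pi(0)=0$, and put $A=D\Pi(0)$. We assume throughout that the spectral radius of $A$ is less than $1-\eps$ for some $\eps\in(0,1)$. Then $\R^d$ has a norm $|\cdot|$ such that
\begin{equation}\label{contr}
|Ax|\le(1-\eps)|x|,\qquad x\in\R^d
\end{equation}
(see \cite[Lemma~5.6.10]{HJ}). We fix any such norm, use the same symbol for the induced matrix norm, and set $D_h=\{x\in\R^d:|x|\le h\}$.

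\subsection{The Poincar\'e map}\label{maps}
The main theorem of \cite{HM} is about the full nonlinear PM, written in \cite[(5.1)]{HM} as
\begin{equation}\label{PM}
\rho_n=A(I+\sigma\zeta_nB)\rho_{n-1}+\sigma\eta_n+r(\rho_{n-1}),\qquad n\ge1.
\end{equation}
Here $B$ is a fixed matrix, and the other terms are as follows.
\begin{description}
\item[(A)] The pairs $(\zeta_n,\eta_n)\in\R\times\R^d$ are independent copies of a centered Gaussian vector $(\zeta,\eta)$ whose law does not depend on $\sigma$. The covariance matrix of $\eta$ is invertible.
\item[(B)] The remainder $r:\R^d\to\R^d$ is a Borel function, possibly depending on $\sigma$. There are $K,\delta>0$, independent of $\sigma$, such that $|r(x)|\le K(|x|^2+\sigma^2)$ for $|x|\le\delta$.
\end{description}
In \cite{HM}, $\zeta$ and $\eta$ are Wiener integrals of deterministic functions. The integrand of $\eta$ has rank $d$ because $P$ is invertible, so (A) holds. We allow $\zeta$ and $\eta$ to be correlated. Condition (B) spells out the relation $r=O(|x|^2,\sigma^2)$ of \cite{HM}, and places no restriction on $r$ away from the origin.

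Equation \eqref{PM} comes from expanding the \emph{exact return map} of \eqref{sde}, which is defined on a small section in the following way. Start $X_t$ at the point with coordinates $(0,\rho_0)$, and let $(\theta_t,y_t)$ be its coordinates, with $\theta_t$ lifted continuously to $\R$. Put
\[
T=\inf\{t>1/2:\theta_t=1\},\qquad \rho_1=y_T,
\]
and repeat from time $T$ with the clock and the phase reset to zero. A path that leaves $\mathcal N$ before $T$, or has $T=\infty$, is sent to an absorbing state outside every $D_h$. By the strong Markov property, $(\rho_n)$ is a homogeneous Markov chain.

\subsection{Stability of the randomly perturbed PM}
For either chain, $\P_x$ denotes the law with $\rho_0=x$. Define
\[
\tau_h=\inf\{n\ge0:\rho_n\notin D_h\},\qquad
p_n(h)=\frac{\P_0(\tau_h=n+1)}{\P_0(\tau_h\ge n+1)},
\]
with $0/0=0$. All constants below, including those implied by $O(\cdot)$, are independent of $\sigma$, $h$ and $n$. As in \cite{HM}, they may depend on $\eps$ and the other data.

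\begin{thm}\label{main}
Let $(\rho_n)$ be given by \eqref{PM}, and assume \eqref{contr}, {\rm(A)} and {\rm(B)}. There are $c,C>0$ such that for all $h>0$, $0<\sigma\le1$ and $n\ge1$,
\begin{align}
p_n(h)&\le C\exp\{-c\min(1,h^2)/\sigma^2\}&&\text{if }\ \sigma h^2\le c,\label{expo}\\
p_n(h)&\le C(\sigma h^2)^{2/3}&&\text{if }\ \sigma\le h^2.\label{power}
\end{align}
\end{thm}

Estimate \eqref{power} gives Theorem~2.7 of \cite{HM} for every fixed $h>0$. The threshold $\sigma_0=O(\eps)$ in that theorem can be taken to be $\eps\min(1,h^2)$. No threshold independent of $h$ is possible (Section~\ref{discuss}).

The next theorem shows that on a small section one can dispense with the expansion \eqref{PM} altogether.

\begin{thm}\label{true}
Let $(\rho_n)$ be generated by the exact return map of \eqref{sde}, and assume \eqref{contr}. There are $h_1,c,C>0$ such that \eqref{expo} and \eqref{power} hold for all $0<h\le h_1$, $0<\sigma\le1$ and $n\ge1$.
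\end{thm}

In both theorems it is enough to prove \eqref{expo}. Indeed, let $\sigma\le\min(1,h^2)$. If $\sigma h^2>c$, then \eqref{power} follows from $p_n(h)\le1$. Otherwise \eqref{expo} gives
\[
p_n(h)\le Ce^{-c/\sigma}\le C'\sigma^{4/3}\le C'(\sigma h^2)^{2/3}.
\]

\section{The one-step estimate}\label{onestep}
We first prove Theorem~\ref{main} for small balls. Put
\[
h_0=\min\{1,\delta,\eps/(2K)\},\qquad V_n=|AB|\,|\zeta_n|+|\eta_n|+K.
\]
The triangle inequality in \eqref{PM}, together with \eqref{contr}, (B) and $\sigma\le1$, gives
\begin{equation}\label{drift}
|\rho_{n+1}|\le(1-\eps/2)|\rho_n|+\sigma V_{n+1}\qquad\text{whenever }|\rho_n|\le h_0.
\end{equation}
Let $h\le h_0$. By \eqref{drift}, the event $\{\tau_h=n+1\}$ is contained in the intersection of the independent events $\{\tau_h>n\}$ and $\{\sigma V_{n+1}>\eps h/2\}$. A union bound over the coordinates of $(\zeta,\eta)$ shows that $V_1$ has Gaussian tails. Hence
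\begin{equation}\label{small}
p_n(h)\le\P\Big(V_1>\frac{\eps h}{2\sigma}\Big)\le C_1e^{-c_1h^2/\sigma^2},\qquad 0<h\le h_0,\quad n\ge0.
\end{equation}
This proves \eqref{expo} for $h\le h_0$.

\begin{rem}
Only the size of the remainder was used. Thus \eqref{small} also holds for random remainders obeying the bound in (B), provided $(\zeta_{n+1},\eta_{n+1})$ is independent of $\rho_0,\dots,\rho_n$.
\end{rem}

\section{The delayed exits}\label{delay}
Now let $h>h_0$ and $\sigma h^2\le c$, where $c$ is still to be chosen. Put
\[
q=C_1e^{-c_1h_0^2/\sigma^2},\qquad L=8\,\E V_1/\eps,\qquad U=D_{L\sigma}.
\]
Since $\sigma\le c/h_0^2$, by taking $c$ small we may assume that $\sigma$ is below any given constant. In particular, $U\subset D_{h_0}$. We need two facts: the chain visits $U$ many times, and starting in $U$ is not too different from starting at $0$.

\begin{lem}\label{visits}
$\displaystyle\sum_{k\ge0}\P_0(\tau_h>k,\ \rho_k\in U)\ge\frac1{8q}$.
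\end{lem}

\begin{lem}\label{compare}
There is $C_2>0$ such that, if $c$ is small enough, then
\[
\P_x(\tau_h=n+1)\ge e^{-C_2h^2/\sigma}\,\P_0(\tau_h=n+1),\qquad x\in U,\quad n\ge1.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{main} for $h>h_0$]
By the Markov property at time $k$ and the two lemmas,
\begin{align*}
\P_0(\tau_h\ge n+1)&\ge\sum_{k\ge0}\P_0(\tau_h=k+n+1)\\
&\ge\sum_{k\ge0}\P_0(\tau_h>k,\ \rho_k\in U)\,\inf_{x\in U}\P_x(\tau_h=n+1)\\
&\ge\frac{e^{-C_2h^2/\sigma}}{8q}\,\P_0(\tau_h=n+1).
\end{align*}
Therefore $p_n(h)\le8C_1\exp\{-(c_1h_0^2-C_2\sigma h^2)/\sigma^2\}$. This gives \eqref{expo} once $c\le c_1h_0^2/(1+C_2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{visits}]
Let $a_k=\E_0\big[|\rho_k|\,\mathbf 1_{\{\tau_{h_0}>k\}}\big]$. Then $a_0=0$, and \eqref{drift} gives $a_{k+1}\le(1-\eps/2)a_k+\sigma\E V_1$. Hence $a_k\le2\sigma\E V_1/\eps=L\sigma/4$. Also $\P_0(\tau_{h_0}\le k)\le kq$ by \eqref{small}. Since $\tau_h\ge\tau_{h_0}$, Markov's inequality yields
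\[
\P_0(\tau_h>k,\ \rho_k\in U)\ge\P_0(\tau_{h_0}>k)-\frac{a_k}{L\sigma}\ge\frac34-kq.
\]
This is at least $1/2$ for every integer $k\in[0,1/(4q)]$, and there are at least $1/(4q)$ such integers.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{compare}]
Under $\P_x$, the vector $\rho_1$ is Gaussian with mean $m_x=Ax+r(x)$ and covariance $\sigma^2\Sigma_x$, where $\Sigma_x=\operatorname{Cov}(\eta+\zeta ABx)$. Uniformly in $x\in U$, we have $m_x=O(\sigma)$ and $\Sigma_x=\Sigma_0+O(\sigma)$. Since $\Sigma_0$ is invertible and $\sigma$ is small, $\Sigma_x^{-1}=\Sigma_0^{-1}+O(\sigma)$, and $\rho_1$ has the density
\[
g(x,y)=\det(2\pi\sigma^2\Sigma_x)^{-1/2}\exp\Big\{-\frac{(y-m_x)^\t\Sigma_x^{-1}(y-m_x)}{2\sigma^2}\Big\}.
\]
For $x\in U$ and $y\in D_h$, we have $\det\Sigma_x/\det\Sigma_0=1+O(\sigma)$ and
\[
(y-m_x)^\t\Sigma_x^{-1}(y-m_x)=y^\t\Sigma_0^{-1}y+O\big(\sigma(1+h)^2\big).
\]
Apply this at $x$ and at $0$, and note that $1+h=O(h)$ because $h>h_0$. We get
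\[
g(x,y)\ge e^{-C_2h^2/\sigma}g(0,y),\qquad x\in U,\quad y\in D_h.
\]
The lemma follows, since for $x\in U$ and $n\ge1$,
\[
\P_x(\tau_h=n+1)=\int_{D_h}g(x,y)\,\P_y(\tau_h=n)\,dy.\qedhere
\]
\end{proof}

\section{The exact return map}\label{exact}
Here the one-step estimate comes from the usual Gronwall comparison of the perturbed and unperturbed flows (cf.\ \cite[Chapter~2]{FW}). We write $\|\cdot\|$ for the Euclidean norm in $\R^{d+1}$. We use the exponential martingale inequality \cite[Chapter~IV, (3.16)]{RY}: a real continuous martingale with $M_0=0$ and $\langle M\rangle_2\le v$, where $v$ is a constant, satisfies
\begin{equation}\label{bern}
\P\Big(\sup_{t\le2}|M_t|\ge a\Big)\le2e^{-a^2/(2v)},\qquad a>0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{true}]
By the Markov property, $p_n(h)\le\sup_{x\in D_h}\P_x(\rho_1\notin D_h)$. We bound this supremum.
\begin{enumerate}
\item Let $\bar X_t$ be the unperturbed solution with the same initial point $(0,x)$ as $X_t$, and let $(\bar\theta_t,\bar y_t)$ be its coordinates. On the cycle, $\dot\theta=1$ and $\dot y=0$. So we can choose $h_1\le1$ such that for all $x\in D_{h_1}$ and $t\in[0,2]$, the point $\bar X_t$ lies in a fixed compact subset of $\mathcal N$, and
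\[
\tfrac34\le\dot{\bar\theta}_t\le\tfrac54,\qquad|\dot{\bar y}_t|\le1,\qquad|\Pi(x)|\le(1-\eps/2)|x|.
\]
Then $\Pi(x)=\bar y_{\bar T}$, where $\bar T\le4/3$ is determined by $\bar\theta_{\bar T}=1$.

\item For $0<s\le1$, let $S=\inf\{t:\|X_t-\bar X_t\|=s\}$ and $M_t=\int_0^{t\wedge S}P(X_w)\,dW_w$. The integrand is bounded by a constant for $w\le S\wedge2$. If $S\le2$, Gronwall's inequality gives $s\le\sigma e^{2\ell}\sup_{t\le2}\|M_t\|$, where $\ell$ is the Lipschitz constant of $f$. Applying \eqref{bern} to each coordinate of $M$, we obtain
\begin{equation}\label{tube}
\P_x(S\le2)\le2(d+1)e^{-c_3s^2/\sigma^2}.
\end{equation}

\item The coordinates are $C^1$, so there are constants $\Lambda\ge1$ and $0<s_0\le1/(4\Lambda)$ with the following property. If $s\le s_0$ and $S>2$, then for all $t\in[0,2]$,
\[
X_t\in\mathcal N,\qquad|\theta_t-\bar\theta_t|\le\Lambda s,\qquad|y_t-\bar y_t|\le\Lambda s.
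\]
In that case $\theta_{1/2}\le7/8$ and $\theta_2\ge5/4$, so $1/2<T<2$. From $\theta_T=1=\bar\theta_{\bar T}$ we get
\[
\tfrac34|T-\bar T|\le|\bar\theta_T-\bar\theta_{\bar T}|=|\bar\theta_T-\theta_T|\le\Lambda s,
\]
and therefore
\[
|\rho_1-\Pi(x)|\le|y_T-\bar y_T|+|\bar y_T-\bar y_{\bar T}|\le3\Lambda s.
\]
\end{enumerate}
Take $s=\eps h/(6\Lambda)$, and decrease $h_1$ so that $s\le s_0$ for $h\le h_1$. If $x\in D_h$ and $S>2$, then $|\rho_1|\le(1-\eps/2)h+\eps h/2=h$. Thus $\P_x(\rho_1\notin D_h)\le\P_x(S\le2)$, and \eqref{tube} gives \eqref{expo}.
\end{proof}

\section{Discussion}\label{discuss}
The admissible noise intensity has to depend on $h$. Consider \eqref{PM} with $h$ so small that $\Sigma_x\ge\Sigma_0/2$ on $D_h$. Every step from $D_h$ then has a positive density, so $\P_0(\tau_h>n)>0$. The first coordinate of the next point is Gaussian, with standard deviation at least a constant times $\sigma$, while the first coordinate is $O(h)$ on $D_h$. Using the tail on the side of the mean, we find
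\[
p_n(h)\ge\P(N>C_4h/\sigma),
\]
where $N$ is a standard normal variable. For $h=\sigma\to0$, this stays bounded away from zero while $(\sigma h^2)^{2/3}\to0$. Hence \eqref{HMbound} cannot hold with both $C$ and $\sigma_0$ independent of $h$. It must be read with $h$ fixed before $\sigma_0$, which is the order in \cite{HM}. The same lower bound shows that for small $h$ the exponent $h^2/\sigma^2$ in \eqref{expo} is correct up to a constant factor.

Our proof conditions throughout on the survival event $\{\tau_h>n\}$. In \cite[(5.4)]{HM} this event is replaced by $\{\rho_n\in D_h\}$, which in general gives a different conditional law of $\rho_n$. We do not need to identify either law. For small balls the estimate is uniform in the current position, and for large balls the delay is inserted at the beginning of the path, where the position is known. Like Theorem~2.7 of \cite{HM}, our theorems are upper bounds for every $n$ and make no assertion about the convergence of $p_n(h)$ as $n\to\infty$. For results of that kind, see \cite{BL,BB}.

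\end{document}
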